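# On the Price of Proper Learning in Online Strategic Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

In online strategic classification, a learner publishes a classifier in each round, and an agent may move along an edge of a manipulation graph in order to be accepted. The learner sees only the agent's label and final position.

Hutton, Melrod, and Shao (2026) obtained the optimal agnostic regret $O(\sqrt{T\log|\mathcal H|})$ with an improper learner that occasionally accepts everyone. For proper learners they found an additive penalty of about $|\mathcal H|$, on a graph of degree about $|\mathcal H|$. This leaves open whether proper learners can attain $\sqrt T$ regret on Littlestone classes when each agent has few available moves.

We show that they cannot. For every $d$, there are a class of Littlestone dimension $d$ and a graph of out-degree $d+1$ on which every proper learner has regret $\Omega_d(T^{d/(d+1)})$, even against i.i.d. agents. We give a proper algorithm with the same exponent. In general, the exponent is determined by the VC dimension $v$. For fixed $v$, Littlestone dimension $d\ge2v$, and out-degree $\Delta>v$, the minimax regret of learners allowed $B$ improper rounds is
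$$\tilde\Theta\Big(\min\Big\{T,\ (\Delta T)^{\frac v{v+1}}d^{\frac1{v+1}},\ \sqrt{dT}+\frac{dT}B\Big\}\Big).$$

Out-degree two already pushes the proper exponent to $1$ as $d$ grows. On undirected graphs, the proper rate is $\tilde\Theta(\min\{T,\sqrt{\Delta dT}\})$.

## 1 Introduction

People who are subject to a published decision rule adapt to it (Hardt et al., 2016). An applicant who knows a lender's criteria can change her file without becoming more likely to repay. In the online model of Ahmadi et al. (2023), the available changes form a known directed *manipulation graph*, and the learner observes each agent only after she has moved. When an agent is accepted, the learner usually cannot tell where she started, and so cannot tell how other hypotheses would have treated her.

Hutton et al. (2026) showed that this obstacle need not increase the regret. Their learner deploys the all-positive classifier in about $\sqrt{T\log n}$ rounds and achieves regret $O(\sqrt{T\log n})$ for a class of size $n$. A lender, however, may be unable to approve all applicants even for a day. It is therefore natural to consider *proper* learners, which deploy only members of the class. For these, Hutton et al. prove a lower bound of $\Omega(\min\{\sqrt{T\log n}+n,\sqrt{Tn\log n}\})$ and note an upper bound of $O(\sqrt{T\log n}+n\log(nT))$.

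The first question is what these bounds become for large or infinite classes. The usual parameters are then the Littlestone dimension $d$ and the out-degree $\Delta$. The additive $n$ above comes from a graph with $\Delta\approx n$, so it is compatible with a proper rate of $\tilde O(\sqrt{dT})+\mathrm{poly}(d,\Delta)$. Without manipulation, proper learners do achieve $\tilde O(\sqrt{dT})$ (Hanneke et al., 2021).

> **Can proper learners achieve $\tilde O(\sqrt T)$ regret when $d$ and $\Delta$ are bounded?**

The second question concerns learners that leave the class only rarely. On the instance behind the additive penalty, one all-positive round identifies the target.

> **How many improper rounds does the optimal rate require?**

In this work, we answer both questions. The answer to the first is no. For fixed $d$ and $\Delta\ge d+1$, the minimax proper regret is $\tilde\Theta(T^{d/(d+1)})$. Thus Littlestone dimension two and three moves per agent already force regret $\Omega(T^{2/3})$. For classes of VC dimension $v$ the exponent is $v/(v+1)$, and a larger Littlestone dimension affects only the coefficient. For the second question, any learner that substantially beats the proper rate and attains regret $R$ needs $\Omega_v(dT/R)$ improper rounds. The amount of exploration used by Hutton et al. is therefore optimal up to logarithmic factors, even at constant out-degree.

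Our hard graphs have large in-degree, and we show that this is necessary. In-degree $\Delta^-$ permits proper regret $\tilde O(\sqrt{\Delta^-dT})$, which is tight even for undirected graphs. So on undirected graphs the exponent is $1/2$, but properness still costs a multiplicative factor of $\sqrt\Delta$.

Some gaps remain. The constant in our main lower bound decays exponentially in $v$. We do not determine the dependence on $\Delta$ when $d<2v$. For $2\le\Delta\le d$, we place the exponent only between $(d-1)/(d+1)$ and $d/(d+1)$. We make no claim of computational efficiency.

### 1.1 Related work

**Online strategic classification.** The closest work is Hutton et al. (2026), whose model we use and whose hidden index game is the starting point of our lower bounds. Cohen et al. (2024) and Ahmadi et al. (2024) treat infinite classes on directed graphs, mainly with deterministic improper learners. Shao et al. (2023) prove lower bounds linear in $|\mathcal H|$ when the agents' manipulation power is unknown. Our graphs are known to the learner.

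**Proper online learning.** With full information, randomized proper learners lose only logarithmic factors, in both the agnostic setting (Hanneke et al., 2021) and the realizable setting (Daskalakis and Golowich, 2022; Chase and Mehalel, 2026). Our algorithm uses the covering lemma of Chase and Mehalel and the expert construction of Ben-David et al. (2009).

**Partial feedback.** Our estimators use implicit exploration (Neu, 2015) and optimistic bonuses (Auer et al., 2002). Our undirected lower bound spreads a hidden index over many contexts, as in the bandit multiclass lower bound of Erez et al. (2024).

**Combinatorial tools.** Lemma 7 is a fractional analogue of the low-crossing spanning trees of Chazelle and Welzl (1989), derived from the packing bound of Haussler (1995). The masking in our lower bounds is a one-time pad, as in private information retrieval (Chor et al., 1998). The squared distances used at out-degree two go back to Behrend (1946) and appear in the matching vector families of Dvir et al. (2011).

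## 2 Model

### 2.1 Strategic classification

Let $\mathcal H\subseteq\{-1,+1\}^{\mathcal X}$ be a hypothesis class and let $G$ be a directed graph on $\mathcal X$. Write $N[x]$ for $x$ together with its out-neighbors, and $N^-[x]$ for $x$ together with its in-neighbors. Throughout, the positive integers $v\le d$ bound the VC and Littlestone dimensions of $\mathcal H$, and $\Delta\ge1$ bounds the out-degree of $G$. Logarithms are natural.

An *agent* is a pair $(x,y)\in\mathcal X\times\{-1,+1\}$. A classifier $f$ *rejects* $x$ if $f\equiv-1$ on $N[x]$, and $\mathrm{rej}(f,x)\in\{0,1\}$ indicates this event. The agent stays at $x$ if $f(x)=+1$ or if $f$ rejects $x$. Otherwise she moves to a positively labeled out-neighbor, selected by a fixed tie-breaking rule. If $z$ is her final position, the *strategic loss* is
$$\ell(f,(x,y))=\mathbf 1\{f(z)\ne y\}=\mathbf 1\{y=-1\}+y\cdot\mathrm{rej}(f,x).$$
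Our upper bounds hold for every tie-breaking rule. Our lower bounds, like those of Hutton et al., break ties by a fixed ordering of the vertices.

### 2.2 Online learning with strategic agents

The learner knows $G$, $\mathcal H$, and $T$. In round $t$ it announces a distribution over classifiers, and the adversary then picks $(x_t,y_t)$. A classifier $h_t$ is drawn from the distribution, the agent responds with $z_t$, and the learner observes $(z_t,y_t)$. Define the *gain* $g_t(f):=-y_t\,\mathrm{rej}(f,x_t)$. The regret is
$$\mathfrak R_T=\sum_{t=1}^T\ell(h_t,(x_t,y_t))-\min_{h\in\mathcal H}\sum_{t=1}^T\ell(h,(x_t,y_t))=\max_{h\in\mathcal H}\sum_{t=1}^Tg_t(h)-\sum_{t=1}^Tg_t(h_t).$$

A learner has *budget* $B\in[0,T]$ if, against every adversary, the expected number of rounds with $h_t\notin\mathcal H$ is at most $B$. It is *proper* if $B=0$, in which case we read $dT/B$ as $\infty$. The all-positive classifier is denoted $h^+$.

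## 3 Overview of Results

### 3.1 Bounded out-degree

#### 3.1.1 Upper Bound

**Theorem 1.** *Let $D=d\log(2\Delta T)$. Against adaptive adversaries:*

*(a) there is a proper learner with expected regret $O\big((\Delta T)^{v/(v+1)}D^{1/(v+1)}\big)$;*

*(b) for every $B>0$, there is a learner with budget $B$ and expected regret $O(\sqrt{DT}+DT/B)$.*

*The implied constants are absolute.*

Part (b) applies the exploration scheme of Hutton et al. to a family of experts, and we include it for comparison with the lower bound. Part (a) needs a new estimator.

**Feedback structure.** Suppose $h_t$ is drawn from a finitely supported distribution $p_t$ on $\mathcal H$. Let $R_t$ be the set of hypotheses that reject $x_t$, and put
$$a_t=p_t(R_t),\qquad A_t=\mathbf 1\{h_t(z_t)=-1\}=\mathbf 1\{h_t\in R_t\}.$$
When $A_t=1$, the learner knows that $z_t=x_t$ and can compute every gain. The difficult case is a negative agent with very small $a_t$. A few hypotheses gain on such an agent, and the learner almost never finds out which.

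**Our approach.** If $h_t$ accepts the agent at $z_t$, then only hypotheses that label $z_t$ negative could have rejected her. Crediting all of them would greatly overestimate the average gain. We instead give each hypothesis $h$ a random *proxy* that rarely disagrees with it. The hypothesis receives credit for an accepted agent only when its proxy was the classifier played.

Formally, Lemma 7 provides weights $\kappa_t(h,h')\in[0,r]$, and the proxy of $h$ is $h'$ with probability $p_t(h')\kappa_t(h,h')$. At any fixed vertex, a draw from $p_t$ disagrees with its proxy with probability $O(r^{-1/v})$.

**The estimator.** Write $\kappa_t(h,R)=\sum_{h'\in R}p_t(h')\kappa_t(h,h')$. Using the proxy of $h$, we estimate the gain of a classifier $f$ by
$$\hat g_t(h;f)=\begin{cases}-A_t\,\mathrm{rej}(f,x_t)/(a_t+1/r),&y_t=+1,\\ \mathrm{rej}(f,x_t)\,\kappa_t(h,R_t)/a_t,&y_t=-1,\ A_t=1,\\ \mathbf 1\{f(z_t)=-1\}\,\kappa_t(h,h_t),&y_t=-1,\ A_t=0.\end{cases}\tag{1}$$
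The algorithm uses only $f=h$, while the analysis also takes $f$ to be the comparator. The estimate depends on $f$ only through its labels on $Z(z_t):=N[z_t]$.

To handle infinite classes, we use a finite family $\mathcal E$ of experts (Lemma 9). Expert $E$ proposes a distribution $\pi_{t,E}$ on $\mathcal H$ in round $t$.

> **Algorithm 1: Proxy-Hedge.** The inputs are $r\ge1$, $\rho\in[0,1]$, and an estimator. Set $\eta=1/(2r)$ and $w_1(E)=1$ for all $E\in\mathcal E$. For $t=1,\dots,T$:
>
> 1. Set $W_t=\sum_Ew_t(E)$ and $p_t=\sum_Ew_t(E)\pi_{t,E}/W_t$.
> 2. With probability $\rho$, explore by playing $h^+$. Otherwise play $h_t\sim p_t$. Receive $(z_t,y_t)$.
> 3. Set $w_{t+1}(E)=w_t(E)\sum_h\pi_{t,E}(h)\big/\big(1-\eta\hat g_t(h;h)\big)$.
> 4. Pass the set $Z(z_t)$ to all experts.

**Proof (sketch).** With $\rho=0$ the algorithm is proper. In expectation, (1) never underestimates a gain, and it overestimates the average gain under $p_t$ by $O(\Delta r^{-1/v})$. Its values are bounded by $r$, and $\log|\mathcal E|=O(D)$. The regret is therefore $O(\Delta Tr^{-1/v}+rD)$, and we balance the two terms. The full proof is in Appendix A.1.

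#### 3.1.2 Lower Bounds

Our main result shows that, for fixed $v$, Theorem 1 is optimal up to a factor of $O(\log(2\Delta T))$ whenever $d\ge2v$ and $\Delta>v$.

**Theorem 2.** *Let $1\le v\le d$ and $\Delta\ge v+1$. Put $\Delta_0=\Delta$ if $d\ge2v$, and $\Delta_0=1$ otherwise. There are a graph of out-degree at most $\Delta$ and a class of VC dimension at most $v$ and Littlestone dimension at most $d$ with the following property. For all $T$ and $B$, every learner with budget $B$ has*
$$\mathbb E[\mathfrak R_T]\ \ge\ \frac{c}{v^22^v}\,\min\Big\{T,\ (\Delta_0T)^{\frac v{v+1}}d^{\frac1{v+1}},\ \sqrt{dT}+\frac{dT}B\Big\}$$
*against some oblivious adversary. Here $c>0$ is an absolute constant.*

The instance does not depend on $T$ or $B$. Taking $v=d$ and $B=0$ gives the following separation.

**Corollary 3.** *For each $d$, there are a class of Littlestone dimension at most $d$ and a graph of out-degree $d+1$ on which, for every $T$, each proper learner has expected regret $\Omega_d(T^{d/(d+1)})$ against some i.i.d. sequence of agents. On the same instance, an improper learner achieves $O(\sqrt{dT\log(2dT)})$.*

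**Construction.** Fix $s\ge1$. The graph has $v$ layers. Layer $i$ consists of the *blocks*
$$P_{i,c}=\{u_{i,c,0},u_{i,c,1},\dots,u_{i,c,s}\},\qquad c=1,2,\dots$$
There is also a *sink* $\top$. For each set $S$ of at most $vs+1$ of these vertices, add a *start vertex* $x_S$ whose out-neighbors are $S$. There are no other edges. Ties are broken toward lower layers, with the sink last.

The class has one hypothesis $h_w$ for each $w=(c_i,j_i)_{i\le v}\in(\mathbb N\times[s])^v$. It labels the sink positive and all start vertices negative. In each block $P_{i,c}$ it labels **exactly one** vertex positive, namely $u_{i,c,j_i}$ if $c=c_i$ and $u_{i,c,0}$ otherwise.

**Adversary.** Fix $m\ge2$. To generate a start vertex, first choose one block $P_{i,b_i}$ in each layer and mark one of its vertices. Then toss $v$ fair coins. If coin $i$ is heads, let $S_i$ consist of the unmarked vertices of $P_{i,b_i}$. If it is tails, let $S_i$ consist of the marked vertex alone. Output $x_S$, where $S=S_1\cup\dots\cup S_v\cup\{\top\}$, with one exception described below.

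- Under $\nu_0$, the indices $b_i$ are independent and uniform in $[m]$, and the marked vertices are $u_{i,b_i,0}$.
- For $w\in([m]\times[s])^v$, the distribution $\nu_w$ is a mixture. With probability $1-1/m$, it is $\nu_0$ conditioned on $b_i\ne c_i$ for all $i$. With probability $1/m$, it sets $b_i=c_i$ and marks $u_{i,c_i,j_i}$ for all $i$. In this second case, the sink is left out of $S$ when all coins are heads.

The agent distribution $\mu_w$ gives a negative agent from $\nu_w$ or a positive agent from $\nu_0$, each with probability $1/2$. The adversary picks $w$ uniformly and draws agents i.i.d. from $\mu_w$.

**Proof (sketch).** Whichever hypothesis is played, its positive vertex in $P_{i,b_i}$ belongs to $S_i$ with probability exactly $1/2$. The layer where the agent stops is thus independent of the blocks and marks. She reveals only one index $b_i$, which is uniform. So the feedback to any hypothesis other than $h_w$ has a distribution that does not depend on $w$.

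The hypothesis $h_w$ alone rejects the agents who cannot reach the sink, and gains $\gamma\approx1/m$ per round. The learner must search among $n=(ms)^v$ candidates, and testing one takes about $1/\gamma$ rounds. Its regret is about $\min\{\gamma T,n\}$, which is $(sT)^{v/(v+1)}$ for the best $m$. Since $\nu_w$ is within $v/m$ of $\nu_0$ in total variation, improper rounds help only if there are about $m/v$ of them. Chaining about $d/v$ such games gives the dependence on $d$. The full proof is in Appendix A.2.

The out-degree above grows with the exponent. A second construction, given in Appendix A.3, needs only two moves per agent.

**Theorem 4.** *For every $T$, there are graphs of out-degree two with:*

*(a) a class of any given size $n\ge2$ on which every proper learner has expected regret at least $\min\{T,n\}/64$;*

*(b) a class of Littlestone dimension at most any given $d\ge2$ on which every proper learner has expected regret at least $T^{(d-1)/(d+1)}/(256d)$.*

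Part (a) lowers the out-degree needed for the additive penalty of Hutton et al. from about $n$ to $2$.

### 3.2 Bounded in-degree

#### 3.2.1 Upper Bound

**Theorem 5.** *If $G$ also has in-degree at most $\Delta^-\ge1$, there is a proper learner with expected regret $O\big(\sqrt{\Delta^-dT\log(2\Delta\Delta^-T)}\big)$ against adaptive adversaries.*

**Proof (sketch).** After seeing $z_t$, the learner has at most $\Delta^-+1$ candidates for $x_t$. It gives a bonus to every hypothesis that rejects a candidate whose rejection probability is below $2/r$. These bonuses cost $O(\Delta^-/r)$ per round, and importance weighting handles the other candidates. See Appendix B.1.

#### 3.2.2 Lower Bound

**Theorem 6.** *For all $d,\Delta\ge2$, there are an undirected graph of maximum degree $\Delta$ and a class of VC dimension one and Littlestone dimension at most $d$ on which, for every $T$, every proper learner has expected regret $\Omega(\min\{T,\sqrt{\Delta dT}\})$.*

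**Proof (sketch).** We hide the index game of Hutton et al. in one of $m$ components. An extra vertex in each component ensures that wrong hypotheses always accept the agent. The search then has about $m\Delta$ candidates and advantage $1/m$. See Appendix B.2.

## Appendix A. Proofs of Section 3.1

### A.1 Proof of Theorem 1

**Overview of the proof.** Step 1 constructs the proxies, and Step 2 establishes three properties of the estimator. Step 3 constructs the experts. Step 4 bounds the regret of Algorithm 1 for any estimator with those properties.

**Step 1.** We use the packing bound of Haussler (1995). For any distribution on $\mathcal X$ and $\varepsilon\in(0,1]$, a family of VC dimension at most $v$ whose members pairwise disagree with probability greater than $\varepsilon$ has size at most $e(v+1)(2e/\varepsilon)^v$. For $v\ge2$, this is at most $(16/\varepsilon)^v$.

**Lemma 7.** *Let $p$ be a distribution on $\mathcal H$ with finite support $S$, and let $r\ge1$ be an integer. There is $\kappa:S\times S\to[0,r]$ such that $\sum_{h'}p(h')\kappa(h,h')=1$ for all $h\in S$, and for every vertex $u$,*
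$$\sum_{h,h'}p(h)p(h')\kappa(h,h')\,\mathbf 1\{h(u)\ne h'(u)\}\le32r^{-1/v}.\tag{2}$$

*Proof.* The functions $\kappa$ satisfying the range and normalization constraints form a polytope. The left side of (2) is linear in $\kappa$, and the vertices induce finitely many patterns on $S$. By the minimax theorem, it suffices to satisfy (2) on average over $u\sim\nu$, for an arbitrary finitely supported $\nu$. Measure distance between hypotheses by their disagreement probability under $\nu$.

Define $p(h')\kappa(h,h')$ as the probability that $h'$ is the hypothesis nearest to $h$ among $r$ independent draws from $p$, with ties broken by a fixed order. The normalization holds. Also $\kappa\le r$, since $h'$ appears among the draws with probability at most $rp(h')$.

Now draw $f_0,\dots,f_r$ independently from $p$, and let $\xi_i$ be the distance from $f_i$ to the nearest other draw. The average of the left side of (2) equals $\mathbb E\xi_0$.

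Suppose $v\ge2$. The draws with $\xi_i>\varepsilon$ are pairwise more than $\varepsilon$ apart. By exchangeability, $\Pr[\xi_0>\varepsilon]\le(16/\varepsilon)^v/r$. With $\varepsilon_0=16r^{-1/v}$,
$$\mathbb E\xi_0\le\varepsilon_0+\int_{\varepsilon_0}^\infty(\varepsilon_0/\varepsilon)^v\,d\varepsilon\le2\varepsilon_0.$$

Suppose $v=1$. Any two of the sets $I_u=\{i:f_i(u)\ne f_0(u)\}$ are nested or disjoint, since otherwise two vertices would be shattered. We can therefore order the indices so that every $I_u$ is an interval. Along the cyclic tour in this order, each vertex changes label at most twice. The tour has length at most $2$, so $\sum_i\xi_i\le2$ and $\mathbb E\xi_0\le2/r$. ∎

**Step 2.** We drop the index $t$ in this step. An *$(r,k,\beta)$-estimator* assigns a number $\hat g(h;f)$ to each $h\in\operatorname{supp}p$ and each classifier $f$, using only what the learner knows at the end of the round. It must satisfy the following conditions for every $p$ and every agent, with expectations taken over the learner's draw.

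- **(E1)** $|\hat g(h;f)|\le r$. Moreover, $\hat g(h;f)$ depends on $f$ only through its labels on $Z(z)$, where $Z$ is a fixed map with $Z(z)\supseteq N[z]$ and $|Z(z)|\le k$.
- **(E2)** $\mathbb E\,\hat g(h;f)\ge g(f)$.
- **(E3)** $\mathbb E\sum_hp(h)\big(\hat g(h;h)+\hat g(h;h)^2/r\big)\le\langle p,g\rangle+\beta$.

**Lemma 8.** *For $\rho=0$, formula (1) is an $(r,\Delta+1,\beta)$-estimator with $\beta=2/r+64(\Delta+1)r^{-1/v}$.*

*Proof.* The formula uses $x$ only when $A=1$, in which case $x=z$. Since $\kappa(h,R)\le ra$, (E1) holds.

*Case $y=+1$.* We have $\mathbb E\hat g(h;f)=-\mathrm{rej}(f,x)\,a/(a+1/r)\ge g(f)$. The left side of (E3) is
$$-\frac{a^2}{a+1/r}+\frac{a^2}{r(a+1/r)^2}\le-a+\frac2r=\langle p,g\rangle+\frac2r.$$

*Case $y=-1$.* The estimate is nonnegative. If $f$ rejects $x$, then $f(z)=-1$ for every possible response $z$. In that case
$$\mathbb E\hat g(h;f)=\kappa(h,R)+\sum_{h'\notin R}p(h')\kappa(h,h')=1.$$
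This proves (E2).

For (E3), note that $\langle p,g\rangle=a$. Since $\kappa(h,R)\le1$, the event $A=1$ contributes at most
$$a\sum_{h\in R}p(h)\Big(\frac1a+\frac1{ra^2}\Big)=a+\frac1r,$$
and it contributes nothing if $a=0$. On the event $A=0$, we have $\hat g+\hat g^2/r\le2\hat g$. Also, $\hat g(h;h)$ is nonzero only if $h$ disagrees with the played hypothesis at $z\in N[x]$. Summing (2) over $N[x]$ bounds this contribution by $64(\Delta+1)r^{-1/v}$. ∎

**Step 3.** For nonempty $V\subseteq\mathcal H$, let $f_V$ be the classifier used by the Standard Optimal Algorithm (SOA) of Littlestone (1988). Its defining property is that, for every vertex $u$, the class $V^u=\{h\in V:h(u)\ne f_V(u)\}$ has smaller Littlestone dimension than $V$. The empty class has dimension $-1$.

**Lemma 9.** *For $k\ge2$, there is a family $\mathcal E$ of experts with $\log|\mathcal E|=O(d\log(dkT))$ as follows. Given sets $Z_1,\dots,Z_{t-1}$ of at most $k$ vertices each, expert $E$ outputs a finitely supported distribution $\pi_{t,E}$ on $\mathcal H$. For all $Z_1,\dots,Z_T$ and all $h^*\in\mathcal H$, some expert satisfies*
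$$\sum_{t=1}^T\Pr_{h\sim\pi_{t,E}}\big[h|_{Z_t}\ne h^*|_{Z_t}\big]\le d+1.$$

*Proof.* Let $\varepsilon=1/(kT)$. Call $V$ *good* if some finitely supported distribution $\pi_V$ on $V$ disagrees with $f_V$ with probability at most $\varepsilon$ at every vertex.

Chase and Mehalel (2026) show that a class $V$ that is not good can be written as $V^{u_1}\cup\dots\cup V^{u_K}$ with $K=O((d/\varepsilon)\log(d/\varepsilon))$. We recall their argument. Binary games of finite Littlestone dimension satisfy the minimax theorem with finitely supported strategies (Hanneke et al., 2021). Hence there is a finitely supported distribution on $\mathcal X$ under which every $h\in V$ disagrees with $f_V$ with probability at least $\varepsilon/2$. The disagreement sets have VC dimension at most $d$. By the $\varepsilon$-net theorem (Haussler and Welzl, 1987), some $K$ vertices meet all of them.

Fix $\pi_V$ or such a cover for each $V$, and fix an ordering of each finite set of vertices. An expert is a list of at most $d$ instructions, each belonging to $[K]$ or to $[T]\times[k]$. There are at most $(K+kT+1)^d$ lists. The expert starts with $V=\mathcal H$ and does the following in round $t$.

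1. While $V$ is not good, it reads an instruction $i\in[K]$ and replaces $V$ by $V^{u_i}$.
2. It outputs $\pi_V$ and receives $Z_t$.
3. If the next instruction is $(t,j)$, it reads it and replaces $V$ by $V^u$, where $u$ is the $j$th vertex of $Z_t$.

If a step cannot be carried out or $V$ becomes empty, the expert outputs a fixed member of $\mathcal H$ from then on.

Given $h^*$, choose the instructions in step 1 so that $h^*$ stays in $V$. Use step 3 exactly when $f_V$ and $h^*$ differ on $Z_t$, naming a vertex where they differ. Each instruction lowers the dimension of a class that contains $h^*$, so at most $d$ are needed. In a round where step 3 is not used, the disagreement probability is at most $k\varepsilon=1/T$. ∎

**Step 4.** We now analyze the weights.

**Lemma 10.** *With an $(r,k,\beta)$-estimator, $k\ge2$, Algorithm 1 has*
$$\mathbb E[\mathfrak R_T]\le(\beta+\rho)T+O(rd\log(dkT))$$
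*against adaptive adversaries.*

*Proof.* Let $\mathcal G_t$ be generated by the history before round $t$ together with $(x_t,y_t)$. Define
$$\Lambda_t(E)=\sum_h\frac{\pi_{t,E}(h)}{1-\eta\hat g_t(h;h)},\qquad\Lambda_t(E;f)=\sum_h\frac{\pi_{t,E}(h)}{1-\eta\hat g_t(h;f)}.$$
Both are averages of numbers in $[2/3,2]$.

*The total weight.* We have $W_{t+1}/W_t=\sum_hp_t(h)/(1-\eta\hat g_t(h;h))$. Apply $1/(1-\alpha)\le1+\alpha+2\alpha^2$, which holds for $\alpha\le1/2$, followed by $\log(1+\alpha)\le\alpha$ and (E3). This gives
$$\mathbb E\log W_{T+1}\le\log|\mathcal E|+\eta\,\mathbb E\sum_t\langle p_t,g_t\rangle+\eta\beta T.\tag{3}$$

*Uniform deviation.* The set $Y_t=\bigcup_{z\in N[x_t]}Z(z)$ is determined by $x_t$ and has at most $k^2$ vertices. Following Ben-David et al. (2009), run SOA on the vertices of $Y_1,Y_2,\dots$, reverse its prediction at a prescribed set of at most $d$ positions, and feed it its own outputs as labels. This defines a family $\mathcal C$ of at most $(k^2T+1)^d$ labeling rules, used only in the analysis.

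Each $\chi\in\mathcal C$ yields a $\mathcal G_t$-measurable labeling $\chi_t$ of $Y_t$, which we extend by $-1$ elsewhere. For every realization and every $h^*\in\mathcal H$, some $\chi$ agrees with $h^*$ on all the sets $Y_t$, namely the rule that reverses the mistakes of SOA.

By convexity of the reciprocal and (E2),
$$\mathbb E\big[1/\Lambda_t(E;\chi_t)\mid\mathcal G_t\big]\le1-\eta g_t(\chi_t)\le e^{-\eta g_t(\chi_t)}.$$
By the tower rule, $M(E,\chi):=\prod_te^{\eta g_t(\chi_t)}/\Lambda_t(E;\chi_t)$ has expectation at most $1$. Jensen's inequality gives
$$\mathbb E\max_{E,\chi}\log M(E,\chi)\le\log(|\mathcal E||\mathcal C|).\tag{4}$$

*The comparator.* Fix a realization, and let $h^*$ be a best hypothesis in hindsight. Choose $\chi$ as above, and choose $E$ by Lemma 9 for the sets $Z(z_t)$. Let $e_t$ be the $t$th disagreement probability in that lemma.

We have $g_t(\chi_t)=g_t(h^*)$. By (E1), $\Lambda_t(E;\chi_t)=\Lambda_t(E;h^*)\le\Lambda_t(E)+\frac43e_t$, so $\log\Lambda_t(E;\chi_t)\le\log\Lambda_t(E)+2e_t$. Since $\prod_t\Lambda_t(E)=w_{T+1}(E)\le W_{T+1}$,
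$$\eta\sum_tg_t(h^*)\le\log M(E,\chi)+\log W_{T+1}+2(d+1).$$
Take expectations and apply (3) and (4). Finally, $g_t(h^+)=0$ implies $\mathbb E[g_t(h_t)\mid\mathcal G_t]\ge\langle p_t,g_t\rangle-\rho$. Dividing by $\eta=1/(2r)$ proves the lemma. ∎

**Completing the proof.** If $D>T$, both bounds in Theorem 1 follow from $\mathfrak R_T\le T$. Assume $D\le T$, so that $d\log(d(\Delta+1)T)=O(D)$.

For (a), Lemmas 8 and 10 give regret $O(\Delta Tr^{-1/v}+rD)$. Take $r=\lceil(\Delta T/D)^{v/(v+1)}\rceil$.

For (b), take $r=\max\{\sqrt{T/D},T/B\}$ and $\rho=1/r$, so that $\rho T\le B$. If the learner explores or $A_t=1$, then $z_t=x_t$, and we set
$$\hat g_t(h;f)=\frac{g_t(f)}{\rho+(1-\rho)a_t}.$$
Otherwise the estimate is $0$. It is unbiased and bounded by $r$, and its expected second moment under $p_t$ is $a_t/(\rho+(1-\rho)a_t)\le1$. It is thus an $(r,\Delta+1,1/r)$-estimator. Lemma 10 gives regret $O(T/r+rD)=O(\sqrt{DT}+DT/B)$. ∎

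### A.2 Proofs of Theorem 2 and Corollary 3

All of our lower bounds use the following notion.

**Definition 11.** Let $n\ge2$ and $\gamma,\theta>0$. An instance $(G,\mathcal H)$ is *$(n,\gamma,\theta)$-hiding* if there are distinct $h^1,\dots,h^n\in\mathcal H$, agent distributions $\mu_1,\dots,\mu_n$, and a distribution $Q_f$ on observations $(z,y)$ for each classifier $f$, such that the following holds under every $\mu_i$.

| Classifier played | Its expected loss minus that of $h^i$ | Total variation distance of the observation from $Q_f$ |
|---|---|---|
| $f\in\mathcal H\setminus\{h^i\}$ | $\gamma$ | $0$ |
| $f=h^i$ | $0$ | at most $\gamma$ |
| $f\notin\mathcal H$ | at least $\gamma-\theta$ | at most $\theta$ |

When $\theta=1$, the last row holds automatically. Theorem 2 follows from two lemmas.

**Lemma 12.** *For every instance $(G,\mathcal H)$ with $|\mathcal H|\ge2$ and every integer $L\ge1$, there is an instance $(G^{(L)},\mathcal H^{(L)})$ with the following properties.*

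1. *$G^{(L)}$ is a disjoint union of copies of $G$. The VC dimension of $\mathcal H^{(L)}$ is at most that of $\mathcal H$, and $\mathrm{Ldim}(\mathcal H^{(L)})\le L\cdot\mathrm{Ldim}(\mathcal H)$.*
2. *If two members of $\mathcal H$ differ at a vertex $u$, then $\mathcal H^{(L)}$ shatters a Littlestone tree of depth $L$ made of copies of $u$.*
3. *If $(G,\mathcal H)$ is $(n,\gamma,\theta)$-hiding, $L\le T$, and $\theta B\le L/8$, then an oblivious adversary forces every learner with budget $B$ to have*
$$\mathbb E[\mathfrak R_T]\ge\tfrac1{32}\min\{\gamma T,Ln\}-\theta B.$$

*For $L=1$ the instance is $(G,\mathcal H)$ itself, and the agents can be taken i.i.d. from one of the $\mu_i$.*

**Lemma 13.** *The construction of Section 3.1.2 has out-degree $vs+1$, VC dimension at most $v$, and Littlestone dimension at most $2v$. If $s=1$, its Littlestone dimension is at most $v$. For every $m\ge2$, it is $(n,\gamma,\theta)$-hiding with*
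$$n=(ms)^v,\qquad\gamma=\frac1{2^{v+1}m},\qquad\theta=\frac v{2m}.$$

*Proof of Theorem 2.* If $d\ge2v$, take $s=\lfloor(\Delta-1)/v\rfloor$ and $L=\lfloor d/(2v)\rfloor$. Otherwise take $s=L=1$. In both cases $s\ge\Delta_0/(2v)$ and $d/(4v)\le L\le d$. By the two lemmas, $(G^{(L)},\mathcal H^{(L)})$ has the required degree and dimensions. Put
$$X=\min\Big\{T,\ (\Delta_0T)^{\frac v{v+1}}d^{\frac1{v+1}},\ \frac{dT}B\Big\},\qquad Y=\min\{T,\sqrt{dT}\}.$$
The minimum in the theorem is at most $X+Y$, so we may treat $X$ and $Y$ separately.

Block vertices have no out-edges, so agents placed there cannot move. Ben-David et al. (2009) show that a shattered tree of depth $L$ forces regret $\Omega(\min\{T,\sqrt{LT}\})$ for every learner. By Lemma 12(2), the adversary can therefore force regret $\Omega(Y/\sqrt v)$. If $T<L$ or $B>T/(64v2^v)$, then $X\le64v2^vY$ and we are done.

Otherwise, set
$$M=\max\Big\{1,\ \Big(\frac T{Ls^v}\Big)^{\frac1{v+1}},\ \frac{vB}L\Big\},\qquad m=\lceil16M\rceil\le17M.$$
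The choice of $m$ gives $\theta B\le L/32\le Ln/64$. The bound on $B$ gives $\theta B\le\gamma T/64$. By Lemma 12(3), the regret is at least $\frac1{64}\min\{\gamma T,Ln\}$. Furthermore,
$$\gamma T\ge\frac{T}{34\cdot2^vM},\qquad Ln\ge Ls^vM^v\ge\frac TM,$$
and
$$\frac TM=\min\Big\{T,\ (sT)^{\frac v{v+1}}L^{\frac1{v+1}},\ \frac{LT}{vB}\Big\}\ge\frac X{4v^2}.$$
This proves the theorem. ∎

*Proof of Corollary 3.* Take $v=d$, $\Delta=d+1$, and $B=0$. Then $L=1$, the last case of the preceding proof applies, and the agents are i.i.d. The upper bound is Theorem 1(b) with $B=T$. ∎

It remains to prove the two lemmas.

*Proof of Lemma 12.* Take one copy $G_\sigma$ of $G$ for each sequence $\sigma$ of fewer than $L$ members of $\mathcal H$, and fix a default hypothesis $h^0\in\mathcal H$. Each $\omega\in\mathcal H^L$ defines a member of $\mathcal H^{(L)}$. On $G_\sigma$, it acts as $\omega_{|\sigma|+1}$ if $\sigma$ is a prefix of $\omega$, and as $h^0$ otherwise. In particular, its restriction to every copy belongs to $\mathcal H$.

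*Part 1.* Let $u\in G_\sigma$ and $u'\in G_{\sigma'}$, with $\sigma\ne\sigma'$ and $|\sigma|\le|\sigma'|$. All hypotheses that depart from the default at $u'$ have prefix $\sigma'$, so they agree at $u$. Thus $\{u,u'\}$ is not shattered, and every shattered set lies within one copy.

For the Littlestone dimension, we give a deterministic learner for ordinary realizable online learning. It keeps a known prefix $\sigma$ of the target and a set $V\subseteq\mathcal H$ containing the next entry. Whenever $|V|=1$, it extends $\sigma$ and resets $V$ to $\mathcal H$, until the whole target is known.

- On $G_\sigma$ it predicts with $f_V$. After a mistake at $u$, it replaces $V$ by $V^u$.
- On $G_{\sigma'}$ with $\sigma'$ strictly extending $\sigma$, it predicts with $h^0$. A mistake shows that $\sigma'$ is a prefix of the target, and the state becomes $(\sigma',\mathcal H)$.
- On all other copies, the labels are already known.

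Since $\mathrm{Ldim}(V)\ge1$ whenever $|V|\ge2$, each mistake lowers the nonnegative integer $\mathrm{Ldim}(V)+(L-|\sigma|-1)\mathrm{Ldim}(\mathcal H)$. This quantity never increases, so there are at most $L\cdot\mathrm{Ldim}(\mathcal H)$ mistakes.

*Part 2.* Suppose $h,h'$ differ at $u$. Label the node $\sigma\in\{h,h'\}^{<L}$ by the copy of $u$ in $G_\sigma$. Each branch $\omega\in\{h,h'\}^L$ is realized by the hypothesis $\omega$.

*Part 3.* Split the horizon into $L$ phases, each of length at least $\lfloor T/L\rfloor$. Draw $i_1,\dots,i_L$ independently and uniformly from $[n]$. In phase $l$, draw agents i.i.d. from $\mu_{i_l}$ in the copy indexed by $(h^{i_1},\dots,h^{i_{l-1}})$. We compare the learner with the hypothesis $(h^{i_1},\dots,h^{i_L})$.

Fix a phase $l$ and write $i=i_l$. Let $f_t$ be the restriction to the active copy of the learner's classifier in the $t$th round of the phase. Let $B_l$ be the expected number of rounds of the phase with $f_t\notin\mathcal H$. Such rounds are improper, so $\sum_lB_l\le B$.

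Consider a *reference run* that starts from the same history and chooses restrictions $f'_t$, but receives observations drawn from $Q_{f'_t}$. This run is independent of $i$, so $\Pr[f'_t=h^i]\le1/n$. Couple the two runs by using the same internal randomness and maximally coupling the observations for as long as the runs agree. By Definition 11, the probability that they first separate in round $t$ is at most
$$\gamma\Pr[f'_t=h^i]+\theta\Pr[f_t\notin\mathcal H].$$
Let $\tau=\min\{\lfloor T/L\rfloor,\lceil n/(4\gamma)\rceil\}$. For $t\le\tau$, we obtain
$$\Pr[f_t=h^i]\le\frac1n+\frac{\gamma(t-1)}n+\theta B_l\le\frac34+\theta B_l.$$

Given $i$ and $f_t$, the expected excess loss in any round of the phase is at least $\gamma\mathbf 1\{f_t\ne h^i\}-\theta\mathbf 1\{f_t\notin\mathcal H\}$. Summing over all rounds and phases,
$$\mathbb E[\mathfrak R_T]\ge\sum_{l=1}^L\Big(\gamma\tau\big(\tfrac14-\theta B_l\big)-\theta B_l\Big)\ge\frac{L\gamma\tau}8-\theta B.$$
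Finally, $L\gamma\tau\ge\min\{\gamma T/2,Ln/4\}$. When $L=1$, fixing the worst value of $i_1$ gives i.i.d. agents. ∎

*Proof of Lemma 13.* The out-degree is immediate. All hypotheses agree on the sink and the start vertices, so only block vertices affect the dimensions.

*Dimensions.* The hypotheses that label $u_{i,c,0}$ negative are those with $c_i=c$. For $j\ge1$, the hypotheses that label $u_{i,c,j}$ positive are those with $(c_i,j_i)=(c,j)$. Within one layer, any two of these sets are nested or disjoint. A shattered set therefore has at most one vertex per layer.

For the Littlestone dimension, predict $+1$ on $u_{i,c,0}$ and $-1$ on the other block vertices, unless past labels imply otherwise. The first mistake in layer $i$ reveals $c_i$, and a second reveals $j_i$. When $s=1$, the first mistake reveals both.

*Feedback to members of the class.* Let $\mu_0$ draw a start vertex from $\nu_0$ and an independent uniform label. Let $Q_f$ be the law of the observation when $f$ is played against $\mu_0$. The distinguished hypotheses are the $h_w$ with $w\in([m]\times[s])^v$.

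Fix $h\in\mathcal H$, and draw the start vertex from either $\nu_0$ or $\nu_w$. Condition on the blocks and marks. The two possible values of $S_i$ partition $P_{i,b_i}$, which contains exactly one positive vertex of $h$. Hence the events that $S_i$ contains a positive vertex are independent, each with probability $1/2$.

Under both distributions, each $b_i$ is uniform on $[m]$. So for every $i\in[v]$ and $c\in[m]$, the agent moves to the positive vertex of $h$ in $P_{i,c}$ with probability exactly $2^{-i}/m$. With the remaining probability $2^{-v}$, she moves to the sink if she can, and is rejected otherwise.

Under $\nu_0$ the sink is always available. Under $\nu_w$ it is absent with probability $2^{-v}/m$, and then $S=\bigcup_i(P_{i,c_i}\setminus\{u_{i,c_i,j_i}\})$. The only hypothesis that is negative on this whole set is $h_w$.

It follows that, under $\mu_w$, every $h\ne h_w$ accepts all agents, has loss $1/2$, and receives feedback with law $Q_h$. For $h_w$, probability $\gamma=2^{-v-1}/m$ is transferred from the observation $(\top,-1)$ to a correct rejection. This verifies the first two rows of Definition 11.

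*Other classifiers.* Let $\nu'$ be $\nu_0$ conditioned on $b_i\ne c_i$ for all $i$. Both $\nu_0$ and $\nu_w$ dominate $(1-1/m)^v\nu'$, so their total variation distance is at most $v/m$. Thus $\mu_w$ is within $\theta=v/(2m)$ of $\mu_0$. Every classifier has loss exactly $1/2$ under $\mu_0$, and the last row follows. ∎

### A.3 Proof of Theorem 4

Let $q$ be prime and let $W$ be a set of size $n\ge2$. Let $\mathcal F$ be a linear space of functions $W\to\mathbb F_q$ that contains the constants. Assume that for each $w\in W$, some $\phi_w\in\mathcal F$ vanishes at $w$ and nowhere else.

**Construction.** For each $\psi\in\mathcal F$, create vertices $(1,\psi)$ and $(2,\psi)$. For each pair $\psi,\psi'\in\mathcal F$, create a start vertex $x_{\psi,\psi'}$ with out-neighbors $(1,\psi)$ and $(2,\psi')$, preferred in that order. For $w\in W$, the hypothesis $h_w$ labels $(i,\psi)$ positive exactly when $\psi(w)\ne0$. It labels all start vertices negative.

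The Littlestone dimension is at most $\dim\mathcal F-1$. To see this, predict $-1$ at $(i,\psi)$ exactly when $\psi$ lies in the span of the functions previously labeled negative. Every mistake enlarges this span, which stays inside the proper subspace of functions vanishing at the target.

**Adversary.** Under $\mu_w$, draw $\psi\in\mathcal F$ and $\lambda\in\mathbb F_q\setminus\{0\}$ independently and uniformly. Set $\psi'=\psi+\lambda\phi_w$, and present $(x_{\psi,\psi'},-1)$.

Suppose $h_u$ is played with $u\ne w$. Each vertex $(1,\psi)$ with $\psi(u)\ne0$ is observed with probability $1/|\mathcal F|$. The pair $(\psi',\lambda)$ is also uniform, and $\psi(u)=0$ holds exactly when $\psi'(u)=\lambda\phi_w(u)$. Because $\phi_w(u)\ne0$, this equation has one nonzero solution $\lambda$ if $\psi'(u)\ne0$, and none otherwise. Hence the agent is never rejected, and each $(2,\psi')$ with $\psi'(u)\ne0$ is observed with probability $1/(|\mathcal F|(q-1))$. This law does not depend on $w$, and we take it as $Q_{h_u}$.

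If $h_w$ is played, the moves to vertices $(1,\psi)$ have the same probabilities as under $Q_{h_w}$. With the remaining probability $1/q$, we have $\psi(w)=\psi'(w)=0$ and the agent is rejected. The instance is therefore $(n,1/q,1)$-hiding. Lemma 12 with $L=1$ and $B=0$ gives
$$\mathbb E[\mathfrak R_T]\ge\tfrac1{32}\min\{T/q,n\}.\tag{5}$$

For (a), take $q=2$ and let $\mathcal F$ consist of all functions on $W=[n]$.

For (b), let $s=\lfloor T^{1/(d+1)}\rfloor+1$ and $W=[s]^{d-1}$. By Bertrand's postulate, there is a prime $q$ with $(d-1)s^2<q\le2(d-1)s^2$. Let $\mathcal F$ be spanned by the functions $1,u_1,\dots,u_{d-1},\|u\|^2$ of $u\in W$, reduced modulo $q$. Then $\dim\mathcal F\le d+1$.

The function $\phi_w(u)=\|u-w\|^2$ belongs to $\mathcal F$. Its integer values lie in $[0,q)$, so it vanishes modulo $q$ only at $w$. Finally, $n\ge T^{(d-1)/(d+1)}$ and $q\le8dT^{2/(d+1)}$, so (5) gives the claim. ∎

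## Appendix B. Proofs of Section 3.2

### B.1 Proof of Theorem 5

Run Algorithm 1 with $\rho=0$ and $r\ge2$. Let $Z(z)=\bigcup_{x'\in N^-[z]}N[x']$, which has at most $k=(\Delta^-+1)(\Delta+1)$ vertices. For positive agents, use the first line of (1). The proof of Lemma 8 shows that it satisfies (E1)–(E3) with $\beta=2/r$.

For negative agents, call a vertex *light* if a draw from $p$ rejects it with probability less than $2/r$. Set $\hat g(h;f)=I(f)+J(f)$, where
$$I(f)=\begin{cases}\mathrm{rej}(f,x)/a,&A=1\text{ and }x\text{ is not light},\\0,&\text{otherwise},\end{cases}$$
$$J(f)=\mathbf 1\{f\text{ rejects some light vertex of }N^-[z]\}.$$

The learner can compute both terms, and $0\le\hat g\le r/2+1\le r$. This gives (E1).

Suppose $f$ rejects $x$. If $x$ is light, then $J(f)=1$, because $x\in N^-[z]$. Otherwise $\mathbb EI(f)=1$. This gives (E2).

For (E3), we have $\hat g+\hat g^2/r\le I+2I^2/r+2J$, and
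$$\mathbb E\langle p,I\rangle\le a,\qquad\mathbb E\langle p,I^2\rangle\le1,\qquad\langle p,J\rangle\le\frac{2(\Delta^-+1)}r.$$
So (E3) holds with $\beta=(4\Delta^-+6)/r$.

Let $D'=d\log(2\Delta\Delta^-T)$. The theorem is trivial if $D'>T$. Otherwise, Lemma 10 gives regret $O(\Delta^-T/r+rD')$, and we take $r=2\sqrt{\Delta^-T/D'}$. ∎

### B.2 Proof of Theorem 6

**Construction.** Let $s=\Delta-1$. Take a single layer of blocks $P_c=\{u_{c,0},\dots,u_{c,s}\}$ and the hypotheses $h_{c,j}$ of Section 3.1.2, with no sink. For each $c$, add a vertex $x_{c,0}$ adjacent to all of $P_c$. For each $j\in[s]$, add a vertex $x_{c,j}$ adjacent to $P_c\setminus\{u_{c,j}\}$. All edges are undirected, and all hypotheses label the new vertices negative. The maximum degree is $s+1=\Delta$. As in Lemma 13, the VC dimension is one and the Littlestone dimension is at most two.

**Adversary.** Fix $m\ge2$. For $(c^*,j^*)\in[m]\times[s]$, draw $c$ uniformly from $[m]$. Present $(x_{c^*,j^*},-1)$ if $c=c^*$, and $(x_{c,0},-1)$ otherwise.

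Under any hypothesis other than $h_{c^*,j^*}$, the agent moves to that hypothesis's positive vertex in the uniformly random block $P_c$. Under $h_{c^*,j^*}$ the same happens, except that she is rejected when $c=c^*$. The instance is therefore $(ms,1/m,1)$-hiding.

Let $L=\lfloor d/2\rfloor$, and consider the instance of Lemma 12. Suppose first that $L\le T$. Put $M=\max\{1,\sqrt{T/(Ls)}\}$ and $m=\lceil2M\rceil\le3M$. Every proper learner has
$$\mathbb E[\mathfrak R_T]\ge\frac1{32}\min\Big\{\frac Tm,\ Lms\Big\}\ge\frac T{96M}=\frac1{96}\min\{T,\sqrt{LsT}\}.$$
Since $L\ge d/3$ and $s\ge\Delta/2$, this is the claimed bound.

If $L>T$, use only the first $T$ levels of copies, with one round per phase, and extend the comparator arbitrarily. The proof of Lemma 12(3) applies with $T$ in place of $L$. With $m=2$, it gives expected regret at least $T/64$. ∎
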